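# The price of attribute noise for 0-1 risk minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much clean accuracy is lost when a linear classifier is learnt by minimizing the 0-1 risk on noisy binary attributes. The attributes are uniformly distributed, and each is flipped with probability at most $p$. Such noise can change the value of a linear classifier with probability of order $\sqrt p$, and earlier results bound the loss by that order. We show that the loss is $O(p)$, for all weights and all dimensions. This holds for every noise model with a positive semidefinite noise operator, including the Sy-De and Asy-In models. Without that condition the worst-case loss is $\Theta(\sqrt p)$. For Asy-In noise we also determine the dependence on the dimension $n$. The worst-case loss is zero if $(1-p)^n>1/2$, and is $\Theta(p)\exp(-\Theta((1-p)^{2n}/p))$ otherwise. It therefore has a sharp transition at $n\sim\log(1/p)/(2p)$.

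## Introduction

A learner who does not know how the attributes were corrupted will often just minimize the risk on the corrupted data. Petety, Tripathi and Hemachandra (2019) call a loss function attribute noise robust if doing so costs nothing on clean data. They study attributes that flip together (Sy-De) or independently (Asy-In), and ask about the 0-1 loss beyond two dimensions and about the role of the dimension. Exact robustness fails easily, so we ask: *by how much can it fail?*

Goldman and Sloan (1995) showed that unknown, unequal noise rates obstruct distribution-free learning. Bshouty, Jackson and Tamon (2003) studied general noise laws with uniform attributes. The closest work is by Weinberger and Shayevitz (2018), who study functions that equal their own Bayes classifier under independent noise of a common rate. Their Lemma 3.12 bounds the distance between the two by twice the noise sensitivity. For linear classifiers, the theorem of Peres (2004) turns this into $O(\sqrt p)$, which is the best earlier bound we know. The efficient agnostic learner of Diakonikolas, Iakovidis and Ma (2026) similarly guarantees clean error $\tilde O(\sqrt p)$ on such data. Peters et al. (2026) study the mismatch between a target and its noisy Bayes classifier for transformers.

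Our main contribution is to replace $\sqrt p$ by the optimal order $p$, under a single condition that covers both noise models and many dependent ones. We also find the dimension at which this loss sets in. The learner needs no information about the noise rates or their dependence.

## Problem description

A *classifier* is a map $g:\{-1,1\}^n\to\{-1,1\}$. It is *linear* if $g(x)=\operatorname{sign}(w\cdot x-\theta)$, where $w\cdot x-\theta$ does not vanish on the cube. Let $\mathcal H_{lin}$ be the set of linear classifiers. The hypothesis class $\mathcal H$ is any set of classifiers containing $\mathcal H_{lin}$.

Under the clean distribution $D$, the attribute vector $X$ is uniform and $Y=f(X)$ for some $f\in\mathcal H_{lin}$. For $B\subseteq[n]$, let $x^B$ be $x$ with the attributes in $B$ flipped. A *noise model* is a random set $N\subseteq[n]$ independent of $X$. The corrupted distribution $\tilde D$ is the law of $(X^N,Y)$. The clean and corrupted risks are
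$$R_D(g)=\mathbb P(g(X)\ne Y),\qquad R_{\tilde D}(g)=\mathbb P(g(X^N)\ne Y).$$

The noise has *rate at most $p$* if $\mathbb P(i\in N)\le p$ for every $i$. We always assume $0<p\le1/2$. We write $\kappa=\mathbb P(N=\emptyset)$ for the probability that an example is left intact.

In the **Sy-De** model, $N=[n]$ with probability $p$ and $N=\emptyset$ otherwise. In the **Asy-In** model, the events $\{i\in N\}$ are independent, with probabilities $p_i\le p$. We call a noise model **positive** if no parity is more likely to be flipped than preserved:
$$\mathbb E\,(-1)^{|N\cap A|}\ge0\qquad\text{for all }A\subseteq[n].$$
These expectations are the eigenvalues of the noise operator $Tg(x)=\mathbb E_N\,g(x^N)$.

Sy-De and Asy-In noise are positive, and positivity is preserved by mixtures and by independent compositions. For another example, let a random set of sensors fail, with any dependence between the failures, and let the failed sensors report independent fair bits. This noise is positive, because the expectation above is the probability that no sensor in $A$ fails.

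**Definition 1.** The *robustness gap* is
$$\operatorname{gap}(f,N)=\max\Big\{R_D(g):\ g\in\arg\min_{h\in\mathcal H}R_{\tilde D}(h)\Big\}.$$

The clean optimum has risk zero, so a gap of zero means attribute noise robustness in the sense of Petety et al. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. They do not depend on $n$, $p$, $f$, $N$ or $\mathcal H$.

## Robustness gap of the 0-1 loss

We first give a counter example to exact robustness (Example 1), and then bound the gap for all positive noise (Theorem 1). Proofs and details of the examples are in the Supplementary material.

**Example 1.** Let $n=2$, let $f$ be the conjunction of the two attributes, and take Asy-In noise with $p_1=p_2=0.3$. The only minimizer of the corrupted risk is the constant $-1$, so the gap is $1/4$. This is an instance of Proposition 4.2 of Weinberger and Shayevitz (2018). It shows that Theorem 2 of Petety et al. needs a further restriction when classifiers must output a label at every point.

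**Theorem 1.** *Let $f$ be linear, and let the noise be positive with rate at most $p$.*

*(a) Every classifier $g$ with $R_{\tilde D}(g)\le R_{\tilde D}(f)$ satisfies*
$$R_D(g)\le C\,p\,e^{-c\kappa^2/p}.$$
*In particular, $\operatorname{gap}(f,N)\le Cp$.*

*(b) The corrupted risk of $f$ exceeds the corrupted Bayes risk by at most $Cp^{3/2}e^{-c\kappa^2/p}$.*

*(c) For $\eta\ge0$, every classifier $g$ with $R_{\tilde D}(g)\le R_{\tilde D}(f)+\eta$ satisfies*
$$R_D(g)\le C\big(p+p^{1/4}\eta^{1/2}+\eta\big).$$

**Remark 1.** Part (c) covers finite samples. By the standard VC bound, empirical risk minimization over $\mathcal H_{lin}$ on $m$ corrupted examples achieves $\eta\le C\sqrt{(n+\log(1/\gamma))/m}$ with probability at least $1-\gamma$. Hence $m\ge(n+\log(1/\gamma))/p^3$ examples give clean risk $O(p)$.

Next we consider the Asy-In model. Both factors in Theorem 1(a) turn out to be needed.

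**Theorem 2.** *Let $\mathcal G(n,p)$ be the supremum of $\operatorname{gap}(f,N)$ over linear $f$ and Asy-In noise with rates at most $p$ in dimension $n$. If $(1-p)^n>1/2$, then $\mathcal G(n,p)=0$. Otherwise,*
$$c\,p\exp\!\Big(-C\,\frac{(1-p)^{2n}}{p}\Big)\ \le\ \mathcal G(n,p)\ \le\ C\,p\exp\!\Big(-c\,\frac{(1-p)^{2n}}{p}\Big).$$
*The lower bound holds with all rates equal to $p$. When $(1-p)^n<1/2$, it holds however ties between minimizers are broken.*

**Remark 2.** The threshold $(1-p)^n=1/2$ for exact robustness is due to Weinberger and Shayevitz. Theorem 2 shows that the gap stays negligible well beyond it. Define $n_*$ by $(1-p)^{2n_*}=p$, so that $n_*\sim\log(1/p)/(2p)$ as $p\to0$. For small $p$, the worst gap is at most $C\exp(-cp^{-\varepsilon})$ when $n\le(1-\varepsilon)n_*$, and is $\Theta(p)$ for all $n\ge n_*$. The transition occurs when the fraction of intact examples falls to about $\sqrt p$.

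Finally, we show that the order $p$ depends on positivity (Theorem 3), on the loss function (Example 2), and on the attribute distribution (Example 3).

**Theorem 3.** *For every linear $f$ and every noise model of rate at most $p$, we have $\operatorname{gap}(f,N)\le2\sqrt p$. For every $p$, there are a majority function and a noise model of rate at most $p$ for which every corrupted minimizer has clean risk at least $c\sqrt p$.*

**Example 2.** Let $f=x_1\wedge x_2\wedge(x_3\vee(x_4\wedge\dots\wedge x_n))$ with $n$ even, and fix any common Asy-In rate $p>0$. As $n\to\infty$, the clean risk of the least squares linear classifier tends to $1/16$ if it is fitted on $D$, and to $1/8$ if it is fitted on $\tilde D$. So for the squared loss, arbitrarily weak noise can cost a constant.

**Example 3.** Give the point $(-1,\dots,-1)$ label $-1$ and probability $1/2$. Give each of its $n$ neighbours label $+1$ and probability $1/(2n)$. These data are linearly separable. Under Asy-In noise with a common rate $p\in(1/n,1/2)$, every corrupted 0-1 minimizer has clean risk $1/2$.

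## Looking forward

Our results describe risk minimization. They give neither an efficient algorithm nor a lower bound for all learners. It would be interesting to know whether a convex surrogate attains clean risk $O(p)$ under all positive noise. Other questions are the best constant in Theorem 1, and the non-uniform attribute distributions for which a dimension-free bound survives.

---

# Supplementary material

## A. Proofs

Write $f=\operatorname{sign}L$ with $L(x)=w\cdot x-\theta$, and put
$$\Delta_B(x)=L(x)-L(x^B)=2\sum_{i\in B}w_ix_i.$$
Define the *margin* $M=f\cdot Tf$, and let $M_-=\max(-M,0)$. The vector $X^N$ is uniform and independent of $N$, so $\mathbb E[Y\mid X^N=x]=Tf(x)$. Hence $R_{\tilde D}(g)=(1-\mathbb E[g\,Tf])/2$, and
$$R_{\tilde D}(g)-R_{\tilde D}(f)=\mathbb E\big[M\,\mathbf 1_{\{g\ne f\}}\big].\tag{1}$$

Norms are taken under the uniform distribution. We write $P_s$ for the noise operator of independent flips with probability $(1-e^{-s})/2$. It is self-adjoint, and $P_sP_{s'}=P_{s+s'}$.

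### A.1 Proof of Theorem 1

We bound $M(x)$ below by an increasing function of $|L(x)|$, minus a fluctuation of size about $\sqrt p$. The first term is below $\sqrt p$ only on a slab, and positivity shows that this slab has probability $O(p)$. We then show that the large values of the fluctuation cannot concentrate on the slab.

#### Step 1: Fluctuations

We use the generalized Hölder inequality of Finner (1992). Suppose that $\alpha_B\ge0$ and $\sum_{B\ni i}\alpha_B\le1$ for every $i$. If each $U_B>0$ depends only on the attributes in $B$, then
$$\mathbb E\prod_BU_B^{\alpha_B}\le\prod_B(\mathbb EU_B)^{\alpha_B}.$$
The following consequence is a weighted form of known read-$k$ tail bounds (Gavinsky et al., 2015; Pelekis et al., 2017).

**Lemma 1.** *Let $N$ have rate at most $p$. For each $B$, let $F_B$ depend only on the attributes in $B$, with $\mathbb EF_B=0$, $|F_B|\le2$ and $\mathbb EF_B^2\le v$. Put $G(x)=\mathbb E_NF_N(x)$. Then, for real $k\ge2$,*
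$$\|G\|_2\le\sqrt{pv},\qquad\|G\|_k\le C\sqrt{kp},\qquad\|G\|_k\le C\big(\sqrt{kpv}+kp\big).$$

*Proof.* Take $\alpha_B=\mathbb P(N=B)/p$ and $U_B=e^{\lambda F_B}$. This gives
$$\log\mathbb Ee^{\lambda G/p}\le\frac1p\sum_B\mathbb P(N=B)\log\mathbb Ee^{\lambda F_B}.$$
Comparing second-order terms at $\lambda=0$ proves the first bound.

Hoeffding's lemma gives $\log\mathbb Ee^{\lambda F_B}\le2\lambda^2$ for all $\lambda$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\log\mathbb Ee^{\lambda F_B}\le\lambda^2v$ for $|\lambda|\le1/2$. Chernoff's method then yields
$$\mathbb P(|G|\ge t)\le2e^{-t^2/(8p)},\qquad\mathbb P(|G|\ge t)\le2e^{-\min(t^2/v,\,t)/(4p)}.$$
Integrating these tails proves the other two bounds. ∎

The next lemma adapts the argument of Peres (2004) to dependent flips. Lemma 1 takes the place of his random partition.

**Lemma 2.** *For every linear $f$ and every noise model of rate at most $p$, we have $R_{\tilde D}(f)\le\sqrt p$.*

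*Proof.* With $\operatorname{sign}0=0$,
$$\mathbf 1_{\{f(x)\ne f(x^B)\}}=\tfrac12\big(f(x)-f(x^B)\big)\operatorname{sign}\Delta_B(x).$$
Since $\Delta_B(x^B)=-\Delta_B(x)$, the right side has mean $\mathbb E[f\operatorname{sign}\Delta_B]$. Averaging over $N$ and using Lemma 1 with $v=1$,
$$R_{\tilde D}(f)=\mathbb E\big[f\cdot\mathbb E_N\operatorname{sign}\Delta_N\big]\le\|\mathbb E_N\operatorname{sign}\Delta_N\|_2\le\sqrt p.\qquad∎$$

We record two consequences. First, $X^N$ is uniform, so the triangle inequality gives, for every classifier $g$,
$$R_D(g)\le R_{\tilde D}(g)+R_{\tilde D}(f)\le2\sqrt p+R_{\tilde D}(g)-R_{\tilde D}(f).\tag{2}$$
Second, the noise defining $P_s$ has rate at most $s/2$. By Jensen's inequality, every linear classifier $h$ satisfies
$$\|h-P_sh\|_2^2\le4\sqrt{s/2}\le3\sqrt s\qquad(0<s\le1).\tag{3}$$

For $r\ge0$, define
$$q(r)=\mathbb P\big(|\Delta_N(X)|\le r\big),$$
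where both $N$ and $X$ are random. The function $q$ is nondecreasing and right-continuous, is at least $\kappa$, and equals $1$ for large $r$.

Fix $r\ge0$ and $\sigma\in\{-1,1\}$. Let $h_B(x)=1$ if $\sigma\Delta_B(x)>r$, and $h_B(x)=-1$ otherwise. This is a linear classifier, as one sees by raising the threshold slightly, and it depends only on the attributes in $B$. Since $\Delta_N(X)$ is symmetric, $\mathbb E\,h_N(X)=-q(r)$. So Lemma 1, with $F_B=h_B-\mathbb Eh_B$, applies to
$$G_{\sigma,r}(x)=\mathbb E_Nh_N(x)+q(r).$$
Put $\Gamma_r=\max_\sigma|G_{\sigma,r}|$.

Suppose that $r\le|L(x)|$, and take $\sigma=f(x)$. If $f(x^B)\ne f(x)$, then $\sigma\Delta_B(x)>|L(x)|\ge r$. Hence $f(x)f(x^B)\ge-h_B(x)$ for every $B$. Averaging over $N$ gives
$$M(x)\ge q(r)-\Gamma_r(x)\qquad\text{whenever }0\le r\le|L(x)|.\tag{4}$$

#### Step 2: The slab is small

For $u>0$, define the slab
$$J_u=\{x:\ q(|L(x)|)<u\}.$$
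The next lemma is the only place where positivity is used. Its proof uses the smoothing method of Esseen (1966) and the level sets of Halász (1977). Related comparisons for independent summands appear in Kesten (1969) and in Kahn, Komlós and Szemerédi (1995).

**Lemma 3.** *Let the noise be positive with rate at most $p$. If $\sqrt p\le u\le1/20$ and $0<s\le1$, then*
$$P_s\mathbf 1_{J_u}(x)\le Cu\sqrt p/s\qquad\text{for every }x.$$
*In particular, $\mathbb P(X\in J_u)\le Cu\sqrt p$.*

*Proof.* Assume that $J_u$ is nonempty. Multiplying $L$ by a positive number does not change $J_u$, so we may assume $\max_{J_u}|L|=1$. Then $q(1)<u$. Put
$$\varphi(t)=\Big(\sum_j\sin^2(w_jt)\Big)^{1/2}.$$
This function is continuous and even, with $\varphi(0)=0$. It is subadditive, by $|\sin(a+b)|\le|\sin a|+|\sin b|$ and Minkowski's inequality.

The characteristic function of $\Delta_N(X)$ is
$$\chi(t)=\mathbb E_N\prod_{j\in N}\cos(2w_jt).$$
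The polynomial $z\mapsto\mathbb E_N\prod_{j\in N}z_j$ is affine in each variable. Positivity says that it is nonnegative on $\{-1,1\}^n$, so it is nonnegative on $[-1,1]^n$. Also, $1-\prod z_j\le\sum(1-z_j)$ for numbers $z_j\in[-1,1]$. Therefore
$$\chi(t)\ge\max\big(0,\ 1-2p\varphi(t)^2\big).$$

Let $K(t)=(1-\cos t)/(\pi t^2)$ be the Fejér kernel. It is nonnegative, it is at least $1/9$ on $[-2,2]$, and $\int K(t)e^{\mathrm itz}\,dt=(1-|z|)_+$. Thus $\int K\chi\le q(1)<u$. Set $\mu=1/(4\sqrt p)$. We have $\chi\ge1/2$ wherever $\varphi\le2\mu$, so in Lebesgue measure
$$\big|\{t\in[-2,2]:\varphi(t)\le2\mu\}\big|\le18u<1.\tag{5}$$
In particular, $\varphi$ exceeds $2\mu$ somewhere in $[0,1]$.

Let $E_a=\{t\in[-1,1]:\varphi(t)\le a\}$, and suppose that $0<a\le\mu$. By continuity there are points $t_l\in[0,1]$ with $\varphi(t_l)=3al$, for $l=0,\dots,\lfloor\mu/(3a)\rfloor$. On $t_l+E_a$, subadditivity gives $|\varphi-3al|\le a$. These translates are therefore disjoint, and they all lie in the set in (5). There are at least $\mu/(3a)$ of them, so $|E_a|\le54ua/\mu$. Using $|E_a|\le2$ for $a>\mu$, we obtain
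$$\int_{-1}^1\frac{dt}{1+\varphi(t)^2}=\int_0^\infty\frac{2a\,|E_a|}{(1+a^2)^2}\,da\le\frac{Cu}{\mu}+\frac2{\mu^2}\le Cu\sqrt p.\tag{6}$$
The last step uses $u\ge\sqrt p$.

Now fix $x$, and let $X'$ be obtained from $x$ by the noise defining $P_s$. Since $1-e^{-2s}\ge s/2$,
$$\big|\mathbb Ee^{\mathrm itL(X')}\big|=\prod_j\Big(1-(1-e^{-2s})\sin^2(w_jt)\Big)^{1/2}\le e^{-s\varphi(t)^2/4}\le\frac4{s(1+\varphi(t)^2)}.$$
We have $\mathbf 1_{J_u}\le9K(L)$, and $K(z)=\frac1{2\pi}\int_{-1}^1(1-|t|)e^{\mathrm itz}\,dt$. Hence (6) gives $\mathbb P(X'\in J_u)\le Cu\sqrt p/s$. For the last assertion, take $s=1$ and average over $x$. ∎

#### Step 3: Fluctuations inside the slab

The slab and the fluctuation depend on the same attributes, and bounding them separately would lose a logarithmic factor. We show that their probability bounds can be multiplied.

**Lemma 4.** *Let the noise be positive with rate at most $p$. For all $u\ge\sqrt p$ and $r,t\ge0$,*
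$$\mathbb P\big(X\in J_u,\ \Gamma_r(X)\ge t\big)\le Cu^2e^{-ct^2/p}.$$

*Proof.* Fix $\sigma$, and write $J=J_u$ and $G=G_{\sigma,r}$. Let $\delta=C_0u^2$, where $C_0$ is a large absolute constant. Then $\delta\ge p$, and
$$P_s\mathbf 1_J\le\delta/s\qquad(0<s\le1).$$
This follows from Lemma 3 if $u\le1/20$, and from $P_s\mathbf 1_J\le1$ otherwise. In particular, $\mathbb P(X\in J)\le\delta$. For any function $H$ and any $k\ge1$, Jensen's inequality and self-adjointness give
$$\mathbb E\big[\mathbf 1_J|P_sH|^k\big]\le\mathbb E\big[(P_s\mathbf 1_J)\,|H|^k\big]\le\frac\delta s\|H\|_k^k.\tag{7}$$

We claim that
$$\|\mathbf 1_JG\|_k\le C_1\sqrt{kp}\ \delta^{1/k}\qquad\text{for all real }k\ge8.\tag{8}$$
If $k\ge\log(1/p)$, then $\delta^{1/k}\ge1/e$, and (8) follows from Lemma 1. So assume $8\le k<\log(1/p)$, and put
$$H_s=G-P_sG=\mathbb E_N(h_N-P_sh_N).$$
Each function $h_B-P_sh_B$ depends only on the attributes in $B$, has mean zero, and is bounded by $2$. By (3), its variance is at most $3\sqrt s$. For $\sqrt p/2\le s\le1$, Lemma 1 therefore gives
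$$\|H_s\|_k\le C\big(\sqrt{kp}\,s^{1/4}+kp\big)\le C\sqrt{kp}\,s^{1/4}.\tag{9}$$
Here we used $\sqrt{kp}\le\sqrt{p\log(1/p)}\le Cp^{1/8}$.

Let $s_j=2^{-j}$, and choose $\ell$ with $\sqrt p/2<s_\ell\le\sqrt p$. Since $P_{s_j}H_{s_j}=P_{s_j}G-P_{s_{j-1}}G$,
$$G=P_1G+\sum_{j=1}^{\ell}P_{s_j}H_{s_j}+H_{s_\ell}.$$
Apply (7) to all terms except the last, and then use Lemma 1 and (9). This gives
$$\|\mathbf 1_JG\|_k\le C\sqrt{kp}\,\Big(\delta^{1/k}+\delta^{1/k}\sum_{j=1}^{\ell}s_j^{1/4-1/k}+p^{1/8}\Big).$$
Because $k\ge8$, the sum is at most $\sum_{j\ge1}2^{-j/8}$, and $p^{1/8}\le p^{1/k}\le\delta^{1/k}$. This proves (8).

Finally, take $k=t^2/(e^2C_1^2p)$. If $k\ge8$, Markov's inequality and (8) give $\mathbb P(X\in J,\,|G|\ge t)\le\delta e^{-k}$. If $k<8$, this probability is at most $\delta\le e^8\delta e^{-k}$. A union bound over $\sigma$ completes the proof. ∎

#### Step 4: The lower tail of the margin

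Fix $u\in[\sqrt p,1]$, and let $u_j=2^ju$ for $j\ge0$. When $u_j\le1$, put $r_j=\min\{r\ge0:q(r)\ge u_j\}$.

Every $x\notin J_u$ satisfies $u_j\le q(|L(x)|)<2u_j$ for some such $j$. Then $x\in J_{2u_j}$ and $r_j\le|L(x)|$, so (4) gives $M(x)\ge u_j-\Gamma_{r_j}(x)$. If also $M(x)\le u/2-t$ with $t\ge0$, then $\Gamma_{r_j}(x)\ge u_j/2+t$. By Lemma 4,
$$\mathbb P\big(X\notin J_u,\ M\le u/2-t\big)\le C\sum_{j\ge0}u_j^2e^{-c(u_j^2+t^2)/p}\le Cp\,e^{-c(u^2+t^2)/p}.\tag{10}$$
The last step halves $c$ and uses that $\sum_jy_je^{-cy_j/2}$ is bounded by an absolute constant for $y_j=4^ju^2/p$.

Let $b=\max(\kappa,\sqrt p)$. We deduce that
$$\mathbb P(M\le b/2-t)\le Cp\,e^{-c(\kappa^2+t^2)/p}\qquad(t\ge0).\tag{11}$$
By (10), only the points of $J_b$ remain to be counted. If $\kappa\ge\sqrt p$, then $J_b$ is empty, because $q\ge\kappa$. Otherwise $b=\sqrt p$ and $\kappa^2/p\le1$. By (4) we have $M\ge-\Gamma_0$, so Lemma 4 bounds the contribution of $J_b$ by
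$$Cp\exp\!\big(-c(t-\sqrt p/2)_+^2/p\big).$$
After adjusting the constants, this is at most the right side of (11).

Integrating (11) gives
$$\mathbb EM_-\le Cp^{3/2}e^{-c\kappa^2/p},\qquad\mathbb EM_-^2\le Cp^2.\tag{12}$$

#### Step 5: From margins to risks

By (1), the corrupted risk of $f$ exceeds the corrupted Bayes risk by exactly $\mathbb EM_-$. So (12) proves (b).

For the other parts we use the usual margin argument (Tsybakov, 2004). Suppose that $R_{\tilde D}(g)\le R_{\tilde D}(f)+\eta$. For every $u>0$, equation (1) gives
$$\eta\ge\frac u2\,\mathbb P(g\ne f,\ M>u/2)-\mathbb EM_-.$$
Therefore
$$R_D(g)\le\mathbb P(M\le u/2)+\frac2u\big(\eta+\mathbb EM_-\big).\tag{13}$$

For (a), take $\eta=0$ and $u=b\ge\sqrt p$, and apply (11) and (12).

For (c), take $u=\max(\sqrt p,\ \eta^{1/2}p^{-1/4})$. If $u\le1/20$, then Lemma 3 and (10) give $\mathbb P(M\le u/2)\le Cu\sqrt p$. Hence (12) and (13) give $R_D(g)\le C(p+p^{1/4}\eta^{1/2})$.

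If $u>1/20$, then $p>1/400$ or $\eta>\sqrt p/400$. In the first case (c) is trivial. In the second, (2) gives $R_D(g)\le801\eta$. ∎

### A.2 Proof of Theorem 2

Put $\kappa_n=(1-p)^n$. Asy-In noise with rates at most $p$ is positive and has $\kappa\ge\kappa_n$, so the upper bound follows from Theorem 1(a). If $\kappa_n>1/2$, then $M\ge2\kappa-1>0$ everywhere. By (1), $f$ is then the only minimizer.

For the lower bound, let all rates equal $p$, and assume $\kappa_n\le1/2$. Fix an absolute constant $C_*\ge1$ such that $\sqrt z\,e^{-z/8}\le1/48$ for all $z\ge C_*$.

**Case 1: $np<C_*$.** Let $f$ be the conjunction of all $n$ attributes. Then $M(1,\dots,1)=2\kappa_n-1\le0$. By (1), the constant $-1$ is at least as good as $f$ on $\tilde D$, and it is strictly better if $\kappa_n<1/2$. So some minimizer differs from $f$, and every minimizer does if $\kappa_n<1/2$.

Such a minimizer has clean risk at least $2^{-n}$. Since $1-p\ge4^{-p}$, we have $\kappa_n\ge4^{-C_*}$. Therefore
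$$2^{-n}\ge e^{-C_*/p}\ge\exp\!\big(-C_*16^{C_*}\kappa_n^2/p\big).$$

**Case 2: $np\ge C_*$.** Noise shrinks the weighted sum towards zero, as in regression attenuation, so it should pay to raise a positive threshold. We verify this on average over Gaussian weights.

Here $\kappa_n\le e^{-np}\le1/48$. Set
$$\tau=\max(\sqrt p,\ 48\kappa_n)\le1,\qquad\lambda=\tau/\sqrt p\ge1,\qquad a=p\lambda/2.$$
Let $W$ have independent $\mathcal N(0,1/n)$ coordinates, independent of $X$ and $N$. Almost surely,
$$f_W(x)=\operatorname{sign}(W\cdot x-\lambda),\qquad g_W(x)=\operatorname{sign}(W\cdot x-\lambda-a)$$
are linear classifiers. Let $\tilde D_W$ be the corrupted distribution with target $f_W$. Put $Z=W\cdot X$ and $\tilde Z=W\cdot X^N$. By (1),
$$\mathbb E_W\big[R_{\tilde D_W}(g_W)-R_{\tilde D_W}(f_W)\big]=\mathbb E\big[\operatorname{sign}(\tilde Z-\lambda)\,\mathbf 1_{\{\lambda<Z<\lambda+a\}}\big].\tag{14}$$

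Given $N$ with $|N|=yn$, the variables $Z$ and $\tilde Z$ are jointly Gaussian, with unit variances and correlation $1-2y$. In particular, $Z$ is independent of $N$. Let $\Psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function. For $z\in(\lambda,\lambda+a)$ and $0<y<1$,
$$\mathbb E\big[\operatorname{sign}(\tilde Z-\lambda)\mid Z=z,\ |N|=yn\big]=\Psi\Big(\frac{(1-2y)z-\lambda}{2\sqrt{y(1-y)}}\Big)\le\Psi\Big(\frac{a-2y\lambda}{2\sqrt{y(1-y)}}\Big).$$

We use $\Psi(v)\le v$ for $v\ge0$, and $\Psi(v)\ge v/2$ for $0\le v\le1$. We also use the Chernoff bound $\mathbb P(|N|<np/2)\le e^{-np/8}$. There are three ranges of $y$.

- The value $y=0$ contributes $\kappa_n\le\tau/48$ to the average over $N$.
- If $0<y<p/2$, then $1/n\le y\le1/4$, so the conditional mean is at most $a\sqrt n\le\tau\sqrt{np}$. This range contributes at most $\tau\sqrt{np}\,e^{-np/8}\le\tau/48$.
- If $y\ge p/2$, then $a-2y\lambda\le-y\lambda$. The conditional mean is at most $-\Psi(\lambda\sqrt y/2)\le-\Psi(\tau/\sqrt8)\le-\tau/6$. This also holds for $y=1$, where the mean is $-1$. This range has probability at least $1/2$, so it contributes at most $-\tau/12$.

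Thus $\mathbb E[\operatorname{sign}(\tilde Z-\lambda)\mid Z=z]\le-\tau/24\le-\sqrt p/24$ throughout the interval. Since $a\ge p/2$ and $\lambda+a\le5\lambda/4$, the interval has Gaussian measure at least $cpe^{-\lambda^2}$. By (14), there is a value $w$ of $W$ for which, with target $f=f_w$,
$$R_{\tilde D}(f)-R_{\tilde D}(g_w)\ge cp^{3/2}e^{-\lambda^2}.$$

Let $g$ be any corrupted minimizer in $\mathcal H$. It is at least as good as $g_w$. By (1), the Cauchy–Schwarz inequality and (12),
$$cp^{3/2}e^{-\lambda^2}\le\mathbb E\big[M_-\mathbf 1_{\{g\ne f\}}\big]\le Cp\sqrt{R_D(g)}.$$
Hence $R_D(g)\ge cpe^{-2\lambda^2}$. Since $\lambda^2\le1+48^2\kappa_n^2/p$, the lower bound follows. ∎

For large $n$ we have $\lambda=1$, so this construction also shows that the order $p^{3/2}$ in Theorem 1(b) is attained.

### A.3 Proof of Theorem 3

The upper bound follows from (2), which does not use positivity.

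For the lower bound, let $n$ be the smallest odd integer with $n\ge1/p$. Then $3\le n\le2/p$. Let $N$ consist of one uniformly chosen attribute, so that the rate is $1/n\le p$. Put $S(x)=\sum_ix_i$ and $f=\operatorname{sign}S$.

If $|S(x)|\ge3$, then $M(x)=1$. If $|S(x)|=1$, exactly $(n+1)/2$ single flips change $f(x)$, so $M(x)=-1/n$.

The linear classifier $\operatorname{sign}(S-2)$ differs from $f$ exactly where $S=1$. By (1), it lowers the corrupted risk by $\mathbb P(S=1)/n$. Since $M\ge-1/n$ everywhere, any classifier $g$ lowers it by at most $R_D(g)/n$. Every corrupted minimizer $g$ therefore satisfies
$$R_D(g)\ge\mathbb P(S=1)=2^{-n}\binom n{(n+1)/2}\ge\frac c{\sqrt n}\ge c\sqrt p.\qquad∎$$

## B. Details of counter examples

### B.1 Counter example 1

Given the corrupted attributes, the probability that $Y=1$ is $0.49$ at $(1,1)$. It is $0.21$ at $(1,-1)$ and at $(-1,1)$, and it is $0.09$ at $(-1,-1)$. All four values are below $1/2$, so the constant $-1$ is the only minimizer. This classifier is linear, since it equals $\operatorname{sign}(x_2-2)$, and its clean risk is $1/4$.

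### B.2 Counter example 2

Put $v_i=(1+x_i)/2$. Then $f(x)=1$ exactly when
$$2n(v_1+v_2)+(n-3)v_3+\sum_{i\ge4}v_i\ge5n-3,$$
so $f$ is linear. It equals $1$ on the subcube $V=\{x_1=x_2=x_3=1\}$ and at one further point, $z=(1,1,-1,1,\dots,1)$.

The observed attributes are uniform under both $D$ and $\tilde D$. The least squares intercept is therefore $\mathbb EY$, and each coefficient is the mean of $Y$ times the corresponding observed attribute. The fitted function is
$$\frac{\rho(x_1+x_2+x_3)-3}4+2^{1-n}(1+\rho\,z\cdot x),$$
with $\rho=1$ for $D$ and $\rho=1-2p$ for $\tilde D$.

For $\rho=1$ and large $n$, this function is negative outside $V$. On $V$ it has the sign of the odd integer $2+\sum_{i\ge4}x_i$, which is negative on a fraction of $V$ tending to $1/2$. The clean risk tends to $1/16$.

For $\rho=1-2p$, the function is at most $-3p/2+2^{1-n}(n+1)$. It is negative everywhere for large $n$, so the clean risk tends to $1/8$.

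### B.3 Counter example 3

The labels are given by the disjunction of the attributes, which is linear. Put $\beta=p/(1-p)<1$. Consider a point at Hamming distance $d$ from $(-1,\dots,-1)$. At this point, the ratio of the corrupted probabilities of the labels $+1$ and $-1$ is
$$\frac dn\,\beta^{-1}+\Big(1-\frac dn\Big)\beta.$$
The ratio increases with $d$, so some Bayes classifier is linear. Hence every minimizer in $\mathcal H$ is a Bayes classifier.

At $d=1$, the ratio is below $1$ exactly when $(n-1)\beta>1$, that is, when $np>1$. Every minimizer then assigns $-1$ to all points with $d\le1$, and its clean risk is $1/2$.
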